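\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}

\def\H{\mathcal{H}}
\def\M{\mathcal{M}}
\def\D{\mathcal{D}}
\def\PP{\mathcal{P}}
\def\Fb{\bar{F}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\title{Equilibrium Spectra of Hotelling Games\\ with Random Tolerance Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hotelling game with random tolerance intervals, due to Cohen and Peleg, $n$ players choose points on a unit segment of uniformly distributed clients. A client is served by the nearest player within her left and right ranges, which are drawn from a density $f$ and are either equal (the \emph{symmetric} setting) or independent (the \emph{asymmetric} setting). For exponential ranges, Cohen and Peleg proved that a pure Nash equilibrium exists exactly when $n$ is below a threshold. We study how far this result can be extended.

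Call the set of $n\geq3$ for which a pure equilibrium exists the \emph{spectrum} of $f$, and let $f$ range over the continuous positive densities. We show that in each setting the possible spectra are exactly the finite subsets of $\{3,4,\dots\}$. Every such set is realized by a finite mixture of exponential distributions. On the other hand, the threshold law holds in both settings whenever the generalized failure rate of $f$ is nondecreasing, as it is for log-concave, lognormal, gamma and Weibull densities. This hypothesis has no slack: for every $\eps>0$, our mixtures can be chosen to satisfy it on $(0,1]$ up to a factor of $1+\eps$. Finally, if the median range is $m$, then every $n$ in the spectrum satisfies $n<3/(2m)-2$, and this bound is optimal.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
In Hotelling's model of spatial competition~\cite{hotelling}, sellers or political candidates pick positions on a line, and every client turns to the closest one. Cohen and Peleg~\cite{CP} gave each client a random \emph{tolerance interval}, so that she abstains when all the players are too far away. They showed that for $n\geq3$ players only one profile, which they call \emph{canonical}, can be a Nash equilibrium. In this profile the players are evenly spaced and keep equal distances from the two ends of the line.

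Whether the canonical profile is in fact an equilibrium depends on $n$ and on the distribution of the ranges. The most detailed answer in~\cite{CP} concerns the exponential distribution of rate $\lambda$. An equilibrium exists if and only if $\lambda\geq\lambda_{\min}(n)$, where $\lambda_{\min}$ is an increasing affine function, approximately $1.24n+1.39$ in the symmetric setting and $0.588n+1.049$ in the asymmetric one. This has a natural reading. A market has a capacity: it is stable up to a certain number of competitors and unstable beyond that number, and less tolerant clients raise the capacity.

The structural results of~\cite{CP} hold for all smooth positive densities, so one may hope that this threshold law does too. Our question is for which distributions it holds, and what can happen when it fails.

\subsection{Contributions}
We consider pure Nash equilibria, uniformly distributed clients, and range densities $f$ that are continuous and positive on $(0,\infty)$. The \emph{spectrum} $\Sigma(f)$ is the set of $n\geq3$ for which an equilibrium exists. Each result below holds in both the symmetric and the asymmetric setting.

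Our main result is a construction showing that \emph{every} finite set $T\subseteq\{3,4,\dots\}$ is the spectrum of some density (Theorem~\ref{thm:universal}). For instance, there is a client population for which an equilibrium with $n\ge3$ players exists precisely when $n$ is a prime below one million. The density is a finite mixture of exponentials, so it is analytic, decreasing, log-convex and light-tailed. Its spectrum is unchanged by sufficiently small perturbations. The threshold in the scale parameter fails as well: for a fixed number of players, the set of scales admitting an equilibrium can have arbitrarily many components (Corollary~\ref{cor:scale}). An explicit mixture of just two exponentials already violates the threshold law (Proposition~\ref{prp:two}).

Two further results complement the construction. First, the spectrum is always finite. Its elements are smaller than $3/(2m)-2$, where $m$ is the median range, and this bound is optimal for every $n$ (Theorem~\ref{thm:median}). The possible spectra are therefore exactly the finite sets.

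Second, the threshold law extends from the exponential distribution to every density whose \emph{generalized failure rate} $g(x)=xf(x)/(1-F(x))$ is nondecreasing. The threshold, if finite, is again affine in $n$ (Theorem~\ref{thm:threshold}). Monotonicity of $g$ is not necessary for a threshold, but it cannot be relaxed by any constant factor. Indeed, for every $T$ and $\eps>0$ our construction can be made to satisfy $g(x)\leq(1+\eps)g(y)$ for all $0<x\leq y\leq1$.

The construction starts from a distribution under which the best deviation from the canonical profile almost exactly breaks even for many values of $n$ at once. It then tips each value of $n$ separately. In the symmetric setting the starting point is a power law with a critical exponent. In the asymmetric setting we instead let the exponent tend to zero, and tune the scale so that the effect of independence balances the decay of the tail. The gains from deviating are small in these examples, and we make no claim about approximate equilibria. We also give no bound on the number of exponentials in the mixture.

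\subsection{Related Work}
The closest work is that of Cohen and Peleg~\cite{CP}. The model and the equilibrium criterion (Lemma~\ref{lem:criterion}) are theirs, and so is the critical exponent used in Section~\ref{sec:sym}, which appears in their analysis of Pareto ranges. They decide existence for uniform and exponential ranges in both settings, and for Pareto ranges and two linear densities in the symmetric setting. The asymmetric exponential game is equivalent to their game with random line faults~\cite{CPfaults}. To our knowledge, no earlier work proves a threshold law for a nonparametric class of range distributions, or gives a continuous positive density for which it fails.

Gaps in the set of player counts that admit an equilibrium are known in other location games. The classical game on a segment has an equilibrium for every $n\geq2$ except $n=3$; see Eaton and Lipsey~\cite{EL}. On a network, equilibria exist for all large $n$~\cite{FS}, whereas arbitrarily small departures from uniformly distributed clients can destroy them~\cite{Fournier}. Here the segment and the uniform distribution of clients stay fixed, and only the ranges vary.

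Demand that falls with distance goes back at least to Smithies~\cite{Smithies}. In the limited attraction models of~\cite{FFO,SW,BT}, a client does not prefer the nearest of the acceptable players. Fournier, Van der Straeten and Weibull~\cite{FVW} study two firms whose clients choose the nearest one within a fixed range. Wolf and Meir~\cite{WM} study two candidates facing random voting costs, and relate polarization to the reverse hazard rate of the costs.

Increasing generalized failure rate is a standard assumption in pricing theory~\cite{LP,Lariviere}. It holds for log-concave densities and for the lognormal, gamma, Weibull and log-logistic families. The approximation of power laws by finite mixtures of exponentials is also a standard tool~\cite{FW}.

\section{Model}
Clients are uniformly distributed on $[0,1]$, and each of $n$ players selects a location $s_i\in[0,1]$. A client at $v$ has random ranges $B^L$ and $B^R$, each with density $f$. She is served by the nearest player in $[v-B^L,v+B^R]$, with ties split evenly, and abstains if this interval contains no player. The utility of a player is the expected mass of clients he serves. In the \emph{symmetric} game $B^L=B^R$, and in the \emph{asymmetric} game $B^L$ and $B^R$ are independent. We write $G(n,f)$ for either game. The \emph{spectrum} of $f$, in a given setting, is
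$$\Sigma(f)=\{n\geq3 \mid G(n,f)\text{ has a pure Nash equilibrium}\}~.$$
(The case $n=2$ is settled in~\cite{CP}.) The occupied locations cut the segment into \emph{regions}. The two outer ones are the \emph{hinterlands}, and the others are \emph{internal}.

A density is \emph{regular} if it is continuous and positive on $(0,\infty)$. All densities in this paper are regular. The game depends only on the restriction of $f$ to $[0,1]$. Let $F$ be the distribution function of $f$, let $\Fb=1-F$, and let $m$ be the median. The \emph{generalized failure rate} is $g(x)=xf(x)/\Fb(x)$, so that
\begin{equation}\label{eq:gfr}
\frac{\Fb(y)}{\Fb(x)}=\exp\left(-\int_x^y\frac{g(t)}{t}\,dt\right)~.
\end{equation}
In particular, $x^\beta\Fb(x)$ is nondecreasing on any interval where $g\leq\beta$, and nonincreasing on any interval where $g\geq\beta$. For $\lambda>0$, let $f_\lambda(x)=\lambda f(\lambda x)$ be the density obtained by dividing all ranges by $\lambda$.

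\section{Canonical Profiles and the Spectrum}
In this section we recall the equilibrium criterion of~\cite{CP} and turn it into a test that tolerates errors. We then state our theorems and prepare the perturbations used in both settings.

\subsection{Calculating Utilities}
A location collects an expected mass $\H(x)$ from an adjacent hinterland of length $x$, and $\M(x)$ from an adjacent internal region of length $x$, where
$$\H(x)=\E\min(x,B^L)~,\qquad 2\M(x)=\E\min(x,B^L+B^R)~.$$
To see the second formula, note that the client at position $t$ of the region is served if and only if $t\leq B^L$ or $t\geq x-B^R$. The set of such $t$ has length $\min(x,B^L+B^R)$, and by symmetry the two endpoints collect equal expected masses.

Thus $\H'=\Fb$ and $\M'=J$, where $J(x)=\frac12\Pr[B^L+B^R>x]$. Explicitly,
\begin{align}
2J(x)&=\Fb(x/2) &&\text{(symmetric),}\label{eq:Jsym}\\
2J(x)&=\Fb(x)+\int_0^x\Fb(t)f(x-t)\,dt &&\text{(asymmetric).}\label{eq:Jasym}
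\end{align}
In both cases $J$ decreases from $1/2$ to $0$ and has a continuous negative derivative on $(0,\infty)$. In the asymmetric case this is because $-2J'(x)=2\int_0^{x/2}f(t)f(x-t)\,dt$. Hence $\H$ and $\M$ are strictly increasing and strictly concave. Moreover,
\begin{equation}\label{eq:HM}
\H(x/2)\leq\M(x)<\H(x)\qquad\text{for }x>0~,
\end{equation}
since $\min(x,B^L+B^R)$ is at least $\min(x/2,B^L)+\min(x/2,B^R)$ and at most $\min(x,B^L)+\min(x,B^R)$, the latter bound being strict with positive probability. In the symmetric setting $\M(x)=\H(x/2)$.

The supremum of the utility available to a player who enters a hinterland of length $x$ is
$$\D(x)=\max_{0\leq t\leq x}\big(\H(t)+\M(x-t)\big)~.$$
This function is continuous and strictly increasing. Define
$$\varphi(a,b)=\Fb(a)-J(b)~,\qquad \psi(a,b)=\D(a)-2\M(b)~.$$
Consider a profile with hinterlands of length $a$ and internal regions of length $b$. Then $\varphi$ is the marginal gain of an outermost player who moves inward, and $\psi$ is the gain of an internal player who jumps to a hinterland.

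\begin{observation}\label{obs:ratio}
Let $a,b>0$. If $a\leq b$ then $\psi(a,b)<0$, and if $a\geq2b$ then $\psi(a,b)>0$.
\end{observation}
\begin{proof}
We have $\H(t)+\M(a-t)\leq\H(t)+\H(a-t)\leq2\H(a/2)$. The first inequality is strict if $t<a$, and the second is strict if $t=a$. By Eq.~\eqref{eq:HM}, $\D(a)<2\H(a/2)\leq2\M(a)$, which gives the first claim. The second follows from $\D(2b)\geq\H(b)+\M(b)>2\M(b)$.
\end{proof}

\subsection{Nash Equilibria}
Call $(a,b)$ an \emph{$n$-pair} if $a,b>0$ and $2a+(n-1)b=1$. The next lemma is the criterion of Cohen and Peleg~\cite[Theorem 3.8, Lemmas 4.5 and 5.5]{CP}. We include a proof, since our smoothness assumption is slightly weaker than theirs.

\begin{lemma}\label{lem:criterion}
For $n\geq3$, we have $n\in\Sigma(f)$ if and only if some $n$-pair satisfies $\varphi(a,b)=0$ and $\psi(a,b)\leq0$.
\end{lemma}
\begin{proof}
Consider an equilibrium, and suppose that $k\geq2$ players share a location that collects $U^L$ from its left and $U^R$ from its right. Each of them earns $(U^L+U^R)/k$, and can get arbitrarily close to $\max(U^L,U^R)$ by a small move. So $k=2$ and $U^L=U^R$. As $n\geq3$, one adjacent region is internal, say of length $x$. Its midpoint yields $2\M(x/2)>\M(x)$, a contradiction. Hence we may write $s_1<\dots<s_n$.

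By strict concavity, each internal player is midway between his neighbors, so all internal regions have a common length $b$. Player 1 maximizes $\H(t)+\M(s_2-t)$ over $[0,s_2)$. The derivative at $t=0$ is positive, so $s_1>0$ and $\Fb(s_1)=J(b)$. Likewise $\Fb(1-s_n)=J(b)$. Thus $a=s_1=1-s_n$ satisfies $\varphi(a,b)=0$. Since player 2 cannot gain in a hinterland, $\psi(a,b)\leq0$.

Conversely, given such a pair, let $s_i=a+(i-1)b$. A deviator who joins another player earns $(U^L+U^R)/2\leq\max(U^L,U^R)$, so it suffices to consider moves into the regions formed by the other players. An internal player earns $2\M(b)$. He faces internal regions of length at most $2b$ and hinterlands of length $a$, and none of these offers more. An outermost player earns $\H(a)+\M(b)$, which equals $\D(a+b)$ because $\varphi(a,b)=0$. He faces hinterlands of length at most $a+b$, and internal regions that offer at most $2\M(b/2)\leq\D(b)\leq\D(a+b)$.
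\end{proof}

It is not necessary to solve $\varphi=0$ in order to apply the criterion.

\begin{lemma}\label{lem:test}
Let $n\geq3$, and let $(a,b)$ be any $n$-pair.
\begin{enumerate}[label=(\alph*)]
\item If $\varphi(a,b)\leq0$ and $\psi(a,b)\leq0$, then $n\in\Sigma(f)$.
\item If $\varphi(a,b)\geq0$ and $\psi(a,b)>0$, then $n\notin\Sigma(f)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parametrize the $n$-pairs by $a$. Then $\varphi$ is continuous, strictly decreasing and positive near $a=0$, while $\psi$ is strictly increasing. In case (a), $\varphi$ vanishes at some $a'\leq a$, and there $\psi\leq0$. In case (b), any zero $a'$ of $\varphi$ satisfies $a'\geq a$, and there $\psi>0$. Now apply Lemma~\ref{lem:criterion}.
\end{proof}

For $b\geq0$, define $A(b)$ by $\Fb(A(b))=J(b)$. The function $A$ increases from $A(0)=m$ and is continuously differentiable on $(0,\infty)$. Let $\Psi(b)=\psi(A(b),b)$, and call a spacing $b>0$ \emph{stable} if $\Psi(b)\leq0$. Since $\Psi$ is continuous and $\Psi(0)=\D(m)>0$, the stable spacings form a closed set bounded away from $0$. This set does not depend on $n$. The map
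$$\ell_n(b)=2A(b)+(n-1)b$$
is an increasing homeomorphism from $(0,\infty)$ onto $(2m,\infty)$. Replacing $f$ by $f_\lambda$ replaces $\varphi(a,b)$ by $\varphi(\lambda a,\lambda b)$ and $\psi(a,b)$ by $\psi(\lambda a,\lambda b)/\lambda$. Lemma~\ref{lem:criterion} therefore gives the following.

\begin{corollary}\label{cor:stable}
For $n\geq3$, we have $n\in\Sigma(f_\lambda)$ if and only if $\lambda=\ell_n(b)$ for some stable spacing $b$ of $f$.
\end{corollary}

\subsection{The Possible Spectra}
The statements in this subsection hold in each of the two settings.

\begin{theorem}\label{thm:median}
If $f$ is regular with median $m$ and $n\in\Sigma(f)$, then $n<\frac{3}{2m}-2$. Conversely, for every $n\geq3$ there are regular densities with $n\in\Sigma(f)$ whose medians are arbitrarily close to $\frac{3}{2(n+2)}$.
\end{theorem}
\begin{proof}
Let $(a,b)$ be as in Lemma~\ref{lem:criterion}. Then $a>m$, because $\Fb(a)=J(b)<1/2$. We claim that $b>2m/3$, and may assume $b<m$. For $p,q\geq1/2$,
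$$p+q-pq=\tfrac{p+q}{2}+\tfrac14-\left(p-\tfrac12\right)\left(q-\tfrac12\right)\leq\tfrac{p+q}{2}+\tfrac14~.$$
Take $p=\Fb(t)$ and $q=\Fb(b-t)$, and integrate over $t\in[0,b]$. This gives $2\M(b)\leq\H(b)+b/4$ in the asymmetric setting, and hence, by Eq.~\eqref{eq:HM}, also in the symmetric one. On the other hand,
$$2\M(b)\geq\D(a)>\H(m)\geq\H(b)+(m-b)/2~.$$
The claim follows, and so $1=2a+(n-1)b>2m(n+2)/3$.

For the converse, fix an $n$-pair with $b<a<3b/2$. Here $a$ can be arbitrarily close to $3/(2(n+2))$. Let $f$ be a regular density with mass $1/2-\eta$ on $(b/2,b/2+\eta)$ and mass $1/2$ on $(a-\eta,a)$. As $\eta\to0$, we have $m\to a$, $\Fb(a)\to0$, $J(b)\to1/2$ and $2\M(b)\to b$. Also $\H(t)\leq t/2+b/4+o(1)$ and $\M(t)\leq t/2$ on $[0,1]$, so $\D(a)\leq a/2+b/4+o(1)$, where $a/2+b/4<b$. Lemma~\ref{lem:test}(a) applies for small $\eta$.
\end{proof}

\begin{theorem}\label{thm:threshold}
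Let $f$ be regular.
\begin{enumerate}[label=(\alph*)]
\item If $g$ is nondecreasing on $(0,\infty)$, then either $\Sigma(f_\lambda)=\emptyset$ for all $\lambda>0$, or there are constants $a^*,b^*>0$ such that for all $n\geq3$ and $\lambda>0$,
$$n\in\Sigma(f_\lambda)\iff\lambda\geq2a^*+(n-1)b^*~.$$
\item If $g$ is nondecreasing on $(0,1]$, then $\Sigma(f)$ is empty or of the form $\{3,\dots,N\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Under the hypothesis of (a), Lemmas~\ref{lem:sym-up} and~\ref{lem:asym-up} below show that every spacing larger than a stable one is stable. So the set of stable spacings is empty or a ray $[b^*,\infty)$, and Corollary~\ref{cor:stable} gives (a) with $a^*=A(b^*)$. For (b), replace $\Fb(x)$ by $\Fb(1)x^{-g(1)}$ for $x>1$. This leaves the games $G(n,f)$ unchanged and yields a regular density to which (a) applies.
\end{proof}

Our main theorem shows that finiteness is the only restriction on a spectrum, and that the hypothesis of part (b) cannot be relaxed by a constant factor. It is proved in Sections~\ref{sec:sym-example} and~\ref{sec:asym-example}.

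\begin{theorem}\label{thm:universal}
Fix one of the two settings, a finite set $T\subseteq\{3,4,\dots\}$ and $\eps\in(0,1)$. There is a finite mixture of exponential densities, $f(x)=\sum_jw_j\mu_je^{-\mu_jx}$ with $w_j,\mu_j>0$ and $\sum_jw_j=1$, such that
\begin{enumerate}[label=(\alph*)]
\item $\Sigma(f)=T$;
\item $g(x)\leq(1+\eps)g(y)$ whenever $0<x\leq y\leq1$;
\item every regular density sufficiently close to $f$ in the uniform norm on $(0,1]$ also has spectrum $T$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:scale}
In each setting and for every $k\geq1$, there is a finite mixture of exponentials $f$ such that, for every $n\geq3$, the set $\{\lambda>0\mid n\in\Sigma(f_\lambda)\}$ has at least $k$ connected components.
\end{corollary}
\begin{proof}
Take $T=\{3,5,\dots,2k+1\}$. Since $T\neq\emptyset$ we have $2m<1$, so the spacings $\ell_j^{-1}(1)$ are defined. For $j=3,\dots,2k+1$ they are strictly decreasing, and alternately stable and unstable. So the set of stable spacings has at least $k$ components, and so does its image under each $\ell_n$.
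\end{proof}

\subsection{Perturbing a Power Law}
Let $\PP$ be the linear space of functions $P(y)=\int_1^2h(\mu)e^{-\mu y}\,d\mu$, where $h$ is a continuous real function of arbitrary sign. Given $P\in\PP$, $\alpha,\xi\in(0,1)$ and $\gamma>0$, we will use
\begin{equation}\label{eq:family}
W(y)=y^{-\alpha}+\gamma P(y)~,\qquad\Fb(x)=\frac{W(x+\xi)}{W(\xi)}~.
\end{equation}

\begin{lemma}\label{lem:mixture}
For every $P\in\PP$ and $\eps\in(0,1)$ there is $\delta_0>0$ such that the following hold whenever $\alpha,\xi\in(0,1)$ and $0<\gamma\leq\alpha\delta_0$.
\begin{enumerate}[label=(\alph*)]
\item Eq.~\eqref{eq:family} defines a distribution with a regular density $f$, which is a uniform limit on $[0,1]$ of finite mixtures of exponential densities.
\item With $y=x+\xi$,
\begin{equation}\label{eq:g-family}
g(x)=\frac xy\cdot\frac{\alpha-\gamma y^{1+\alpha}P'(y)}{1+\gamma y^\alpha P(y)}~,
\end{equation}
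and
\begin{equation}\label{eq:near}
\max_{0\leq x\leq1}\left|\frac{x+\xi}{\alpha}\cdot\frac{f(x)}{\Fb(x)}-1\right|<\frac\eps3~.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We have $y^{-\alpha}=\int_0^\infty\mu^{\alpha-1}e^{-\mu y}\,d\mu/\Gamma(\alpha)$. On $[1,2]$,
$$\frac{\mu^{\alpha-1}}{\Gamma(\alpha)}=\frac{\alpha\mu^{\alpha-1}}{\Gamma(1+\alpha)}\geq\frac\alpha2~.$$
So if $\delta_0\max|h|\leq1/2$, then $W$ is the Laplace transform of a nonnegative function. Hence $f(x)=\int\mu e^{-\mu x}\,\pi(d\mu)$ for a probability measure $\pi$ on $(0,\infty)$, which has a finite mean because $\xi>0$. Restricting $\pi$ to a large compact interval, normalizing it and discretizing it proves (a).

Eq.~\eqref{eq:g-family} follows by differentiation. For $0<y\leq2$, its second factor is $\alpha(1+O(\delta_0))$, with a constant depending only on $P$. This gives Eq.~\eqref{eq:near} for small $\delta_0$.
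\end{proof}

\begin{lemma}\label{lem:spikes}
Let $0<x_0<a_N<\dots<a_3<1$, and for $3\leq n\leq N$ let $c_n\in(0,a_n)$ and $\tau_n\in\{-1,1\}$. For all $\theta,\eta>0$ there is $P\in\PP$ such that
\begin{enumerate}[label=(\alph*)]
\item $\tau_n\big(P(a_n)-\theta P(c_n)\big)>2$ for $3\leq n\leq N$;
\item $\int_0^1|P(y)|\,dy<\eta$;
\item $|yP'(y)|<P(y)/2<1/2$ for $0\leq y\leq x_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The closure of $\PP$ in $C^1[0,1]$ contains $e^{-\mu y}$ for every $\mu\in[1,2]$, as we see by concentrating $h$ near $\mu$. Taking difference quotients in $\mu$, it contains $y^je^{-y}$ for all $j\geq0$. By the Weierstrass theorem it is all of $C^1[0,1]$. Conditions (a)--(c) are open in this space, so it suffices to find any $C^1$ function satisfying them.

Start with the constant $\min(\eta,1)/2$. For $n=N,N-1,\dots,3$ in turn, add a smooth bump at $a_n$, with its sign and height chosen so that (a) holds for $n$. Let its support lie in $(x_0,1)$ and contain no point $a_j$ or $c_j$ that differs from $a_n$. Later bumps are located at points larger than $a_n$ and $c_n$, so they do not affect (a) for $n$. The heights do not depend on the widths, so narrow bumps give (b). Finally, (c) holds since the function is constant on $[0,x_0]$.
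\end{proof}

\begin{observation}\label{obs:open}
Let $f$ be as in Lemma~\ref{lem:mixture}. To prove Theorem~\ref{thm:universal}, it suffices to derive $\Sigma(f)=T$ from finitely many strict inequalities on the quantities $\varphi(a,b)$, $\psi(a,b)$, $\Fb(1)$ and $\sup_{(0,a]}g$, with fixed arguments $a,b\in(0,1)$, by an argument valid for all regular densities.
\end{observation}
\begin{proof}
These quantities, and the left-hand side of Eq.~\eqref{eq:near}, are continuous at $f$ in the uniform norm on $(0,1]$. So the inequalities and Eq.~\eqref{eq:near} hold throughout a neighborhood of $f$. By Lemma~\ref{lem:mixture}(a), this neighborhood contains a finite mixture of exponentials, which then satisfies parts (a) and (c) of the theorem. By Eq.~\eqref{eq:near}, the ratio of its $g$ to the increasing function $\alpha x/(x+\xi)$ lies between $1-\eps/3$ and $1+\eps/3$ on $(0,1]$. Part (b) follows, since $(1+\eps/3)/(1-\eps/3)\leq1+\eps$.
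\end{proof}

In both constructions we fix $N\geq3$ with $T\subseteq\{3,\dots,N\}$, and set $\tau_n=-1$ if $n\in T$ and $\tau_n=1$ otherwise. By Lemma~\ref{lem:test}, a value $n\leq N$ is treated correctly once we find an $n$-pair with
\begin{equation}\label{eq:goal}
\tau_n\varphi(a,b)>0\qquad\text{and}\qquad\tau_n\psi(a,b)>0~.
\end{equation}
All values $n>N$ will be excluded together by a bound on $g$.

\section{Symmetric Range Distributions}\label{sec:sym}
In this section $\M(b)=\H(b/2)$. Writing $c=b/2$, we have
\begin{equation}\label{eq:sym}
\varphi(a,b)=\Fb(a)-\tfrac12\Fb(c)~,\qquad
\psi(a,b)=\max_{\substack{t,w\geq0\\t+2w=a}}\left(\int_c^t\Fb+\int_c^w\Fb\right)~,
\end{equation}
where the integrals are oriented.

\subsection{General Properties}

\begin{lemma}\label{lem:sym-up}
In the symmetric setting, if $g$ is nondecreasing and $b$ is stable, then $\kappa b$ is stable for every $\kappa>1$.
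\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:gfr}, the ratio
$$R(x)=\frac{\Fb(\kappa x)}{\Fb(x)}=\exp\left(-\int_1^\kappa\frac{g(tx)}{t}\,dt\right)$$
is nonincreasing in $x$. Let $a=A(b)$ and $c=b/2$, so that $a>c$. Then
$$\Fb(\kappa a)=R(a)\Fb(a)\leq R(c)\Fb(c)/2=J(\kappa b)~,$$
and thus $A(\kappa b)\leq\kappa a$. For every $t\geq0$, on either side of $c$,
$$\int_{\kappa c}^{\kappa t}\Fb=\kappa\int_c^tR\,\Fb\leq\kappa R(c)\int_c^t\Fb~.$$
By Eq.~\eqref{eq:sym}, $\Psi(\kappa b)\leq\psi(\kappa a,\kappa b)\leq\kappa R(c)\,\psi(a,b)\leq0$.
\end{proof}

The formulas in Eq.~\eqref{eq:sym} make sense with any function in place of $\Fb$ that is continuous and integrable on $(0,1]$. Multiplying that function by a positive constant does not change their signs. We apply them to a power function.

Let $z\in(1/2,3/4)$ be a solution of $2^{1/z}(2+2^{1/z})^z=8$; this is the critical exponent of~\cite[Proposition 4.8]{CP}. Such a solution exists because the left-hand side equals $4\sqrt6>8$ at $1/2$ and is less than $7.9$ at $3/4$. Put $k=2^{1/z}$, and for $n\geq3$ define the $n$-pair $(a_n,b_n)$ and the point $c_n$ by
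$$b_n=\frac1{n-1+k}~,\qquad c_n=\frac{b_n}2~,\qquad a_n=kc_n~.$$
Let $\varphi_0,\psi_0$ be given by Eq.~\eqref{eq:sym} with $x^{-z}$ in place of $\Fb$.

\begin{lemma}\label{lem:critical}
For every $n\geq3$, $\varphi_0(a_n,b_n)=\psi_0(a_n,b_n)=0$. Along the $n$-pairs, $\varphi_0$ and $\psi_0$ are smooth functions of $a$, and $\psi_0$ has a positive derivative.
\end{lemma}
\begin{proof}
Since $k^z=2$, we have $\varphi_0(a_n,b_n)=0$. The maximum defining $\psi_0(a,b)$ is attained where $t^{-z}=w^{-z}/2$, that is, at $w=a/(k+2)$ and $t=kw$. Therefore
$$(1-z)\,\psi_0(a,b)=\tfrac12(k+2)^za^{1-z}-2c^{1-z}~.$$
At $a=kc$ this equals $c^{1-z}\big(k(k+2)^z/4-2\big)=0$. The remaining claims follow from the formulas, since $c$ is a decreasing affine function of $a$ along the $n$-pairs.
\end{proof}

\begin{lemma}\label{lem:sym-tail}
In the symmetric setting, if $g<z$ on $(0,a_{N+1}]$, then $\Sigma(f)$ contains no $n>N$.
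\end{lemma}
\begin{proof}
Let $n>N$, so that $a_n\leq a_{N+1}$. The function $x^z\Fb(x)$ is strictly increasing on $(0,a_n]$. Hence, with $C=c_n^z\Fb(c_n)$, the difference $\Fb(x)-Cx^{-z}$ has the sign of $x-c_n$ on this interval. It follows that $\varphi(a_n,b_n)>C\varphi_0(a_n,b_n)=0$. It also follows that
$$\int_{c_n}^t\Fb\geq C\int_{c_n}^tx^{-z}\,dx\qquad\text{for }0\leq t\leq a_n~,$$
with strict inequality unless $t=c_n$. Apply this to the two distinct points $t,w$ at which $\psi_0(a_n,b_n)$ is attained. We get $\psi(a_n,b_n)>C\psi_0(a_n,b_n)=0$, and Lemma~\ref{lem:test}(b) applies.
\end{proof}

\subsection{Example: A Prescribed Spectrum}\label{sec:sym-example}

\begin{proof}[Proof of Theorem~\ref{thm:universal} in the symmetric setting]
By Lemma~\ref{lem:critical} there is a constant $C$, depending only on $N$, such that for $3\leq n\leq N$ and all $n$-pairs close enough to $(a_n,b_n)$,
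$$|\varphi_0(a,b)|\leq C|a-a_n|~,\qquad|\psi_0(a,b)|\geq|a-a_n|/C~,$$
and $\psi_0(a,b)$ has the sign of $a-a_n$. Fix $x_0\in(a_{N+1},a_N)$, and take $P$ from Lemma~\ref{lem:spikes} with $\theta=1/2$ and $\eta=1/(5C^2)$. We use Eq.~\eqref{eq:family} with $\alpha=z$, choosing first $\gamma\leq z\delta_0$ and then $\xi$.

\smallskip\noindent\emph{Choice of $\gamma$.}
Let $\varphi_W,\psi_W$ be given by Eq.~\eqref{eq:sym} with $W$ in place of $\Fb$. For $3\leq n\leq N$, consider the $n$-pair with $a=a_n+\tau_n\gamma/C$. For small $\gamma$ it satisfies $|\varphi_0|\leq\gamma$ and $\tau_n\psi_0\geq\gamma/C^2$. By Lemma~\ref{lem:spikes}(a) and continuity, it also satisfies $\tau_n(P(a)-P(b/2)/2)>2$. Hence
$$\tau_n\varphi_W(a,b)\geq2\gamma-\gamma>0~.$$
By Lemma~\ref{lem:spikes}(b), passing from $x^{-z}$ to $W$ changes each of the two integrals in Eq.~\eqref{eq:sym} by at most $\gamma\eta$. Hence
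$$\tau_n\psi_W(a,b)\geq\gamma/C^2-2\gamma\eta>0~.$$
Fix a value of $\gamma$ that works for all $3\le n\leq N$, together with these pairs.

\smallskip\noindent\emph{Choice of $\xi$.}
As $\xi\to0$, the function $W(x+\xi)$ converges to $W(x)$ pointwise on $(0,1]$, and also in $L^1(0,1)$ because $z<1$. So for small $\xi$ the above inequalities hold with $W(x+\xi)$ in place of $W(x)$. Dividing by $W(\xi)$ gives Eq.~\eqref{eq:goal} for every $3\le n\leq N$. We also require $\xi\leq x_0-a_{N+1}$.

\smallskip\noindent\emph{Larger values of $n$.}
For $0\leq x\leq a_{N+1}$ we have $y=x+\xi\leq x_0$. By Lemma~\ref{lem:spikes}(c) and $z>1/2$,
$$z-\gamma y^{1+z}P'(y)<z+\tfrac12\gamma y^zP(y)<z\big(1+\gamma y^zP(y)\big)~.$$
Eq.~\eqref{eq:g-family} now gives $\max_{[0,a_{N+1}]}g<z$, so Lemma~\ref{lem:sym-tail} excludes all $n>N$. Thus $\Sigma(f)=T$, and Observation~\ref{obs:open} completes the proof.
\end{proof}

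\section{Asymmetric Range Distributions}\label{sec:asym}
Here $J$ is given by Eq.~\eqref{eq:Jasym} and is quadratic in the distribution. The scaling arguments of the previous section no longer apply, and both the threshold law and the construction need different proofs.

\subsection{General Properties}
For $b>0$, write $a=A(b)$, $r=a/b$ and $\sigma=\Fb(b)/\Fb(a)$.

\begin{lemma}\label{lem:slope}
In the asymmetric setting, suppose that $g$ is nondecreasing and $A(b)>b$. Then
\begin{enumerate}[label=(\alph*)]
\item $A'(b)\leq r(2-\sigma)$;
\item $A(x)>x$ for all $0<x\leq b$;
\item $\Fb(b/2)\leq2J(b)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{(a)} We have $-2J'(b)=\int_0^bf(t)f(b-t)\,dt$. By the symmetry $t\leftrightarrow b-t$ and Eq.~\eqref{eq:Jasym},
\begin{align*}
-bJ'(b)&=\int_0^btf(t)f(b-t)\,dt=\int_0^bg(t)\Fb(t)f(b-t)\,dt\\
&\leq g(b)\big(2J(b)-\Fb(b)\big)=g(b)\Fb(a)(2-\sigma)~.
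\end{align*}
In particular $\sigma<2$. Differentiating $\Fb(A(b))=J(b)$ gives
$$A'(b)=\frac{-J'(b)}{f(a)}=r\cdot\frac{-bJ'(b)}{g(a)\Fb(a)}~,$$
and the claim follows from $g(b)\leq g(a)$.

\textbf{(b)} Wherever $A(x)>x$ we have $\sigma>1$, so by (a) the ratio $A(x)/x$ has a negative derivative there. Suppose the claim fails, and let $x$ be the largest point of $(0,b)$ with $A(x)\leq x$. Then the ratio equals $1$ at $x$ and decreases on $(x,b]$, contradicting $A(b)>b$.

\textbf{(c)} Let $p=\Fb(b)$ and $q=\Fb(b/2)$. The sum $B^L+B^R$ exceeds $b$ if one of the ranges does, and also if both lie in $(b/2,b]$. So
$$2J(b)\geq2p-p^2+(q-p)^2=q^2+2p(1-q)\geq q^2+2J(b)(1-q)~,$$
where we used $p>\Fb(a)=J(b)$. Rearranging gives $2J(b)\geq q$.
\end{proof}

\begin{lemma}\label{lem:asym-up}
In the asymmetric setting, if $g$ is nondecreasing, then every spacing larger than a stable one is stable.
\end{lemma}
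\begin{proof}
Since $\Psi$ is continuous and $\Psi(0)>0$, it suffices to show that $\Psi'(b)<0$ whenever $\Psi(b)=0$. At such a point, Observation~\ref{obs:ratio} gives $1<r<2$, and hence $\sigma>1$.

The strictly concave function $t\mapsto\H(t)+\M(a-t)$ has derivative $\Fb(t)-J(a-t)$. This derivative is negative at $t=a$, since $\Fb(a)<1/2$. It is positive at $t=a/2$, since $a/2<b$ and so $A(a/2)>a/2$ by Lemma~\ref{lem:slope}(b). The unique maximizer $\rho$ therefore lies in $(a/2,a)$. By the envelope theorem, $\D'(a)=J(a-\rho)=\Fb(\rho)$, so
$$\Psi'(b)=\Fb(\rho)A'(b)-2J(b)\leq\Fb(a/2)A'(b)-2J(b)~.$$

Suppose first that $g(b)\leq1$. Then $x\Fb(x)$ is nondecreasing on $(0,b]$, so $\Fb(a/2)\leq(2/r)\Fb(b)=(2\sigma/r)J(b)$. By Lemma~\ref{lem:slope}(a),
$$\Fb(a/2)A'(b)\leq2\sigma(2-\sigma)J(b)<2J(b)~.$$

Now suppose that $g(b)>1$. Then $x\Fb(x)$ is nonincreasing on $[b,a]$, so $\sigma\geq r$, and Lemma~\ref{lem:slope}(a) gives $A'(b)\leq r(2-r)<1$. By Lemma~\ref{lem:slope}(c),
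$$\Fb(a/2)A'(b)<\Fb(b/2)\leq2J(b)~.$$
In both cases $\Psi'(b)<0$.
\end{proof}

For the construction we need the opposite regime, in which $g$ is small. There the sum of the two ranges rarely exceeds $b$ unless one of them does. This subsection's last two lemmas make that precise and use it to exclude large $n$.

\begin{lemma}\label{lem:convolution}
In the asymmetric setting, if $g\leq\beta\leq1/2$ on $(0,b]$, then
$$0\leq J(b)-\Fb(b)+\tfrac12\Fb(b)^2\leq4\beta\Fb(b)^2~.$$
\end{lemma}
\begin{proof}
The middle expression equals $\frac12\Pr[B^L\leq b,\;B^R\leq b,\;B^L+B^R>b]$. On this event one of the ranges lies in $(b/2,b]$, so the expression is at most $\int_{b/2}^bf(t)\Fb(b-t)\,dt$. By Eq.~\eqref{eq:gfr}, $\Fb(x)\leq\Fb(b)(b/x)^\beta$ on $(0,b]$. Hence
$$\max_{[b/2,b]}f\leq\frac{\beta\,2^{1+\beta}\Fb(b)}{b}~,\qquad
\int_0^{b/2}\Fb\leq\frac{2^{\beta-1}b\,\Fb(b)}{1-\beta}~.$$
The product of these bounds is $\beta4^\beta\Fb(b)^2/(1-\beta)\leq4\beta\Fb(b)^2$.
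\end{proof}

For the rest of this section, let $(a_n,b_n)$ be the $n$-pair given by
$$b_n=\frac1{n+3}~,\qquad a_n=2b_n~.$$
By Observation~\ref{obs:ratio}, $\psi(a_n,b_n)>0$ for every regular density.

\begin{lemma}\label{lem:asym-tail}
In the asymmetric setting, let $0<\beta<1/8$, and suppose that $g<\beta$ on $(0,a_{N+1}]$ and $(1/2-4\beta)\Fb(1)>\beta\ln2$. Then $\Sigma(f)$ contains no $n>N$.
\end{lemma}
\begin{proof}
Let $n>N$ and $b=b_n$. By Eq.~\eqref{eq:gfr}, $\Fb(2b)\geq2^{-\beta}\Fb(b)\geq(1-\beta\ln2)\Fb(b)$. By Lemma~\ref{lem:convolution} and $\Fb(b)\geq\Fb(1)$,
$$J(b)\leq\Fb(b)\Big(1-\big(\tfrac12-4\beta\big)\Fb(b)\Big)<(1-\beta\ln2)\Fb(b)~.$$
So $\varphi(a_n,b_n)>0$, and Lemma~\ref{lem:test}(b) applies.
\end{proof}

\subsection{Example 1: A Prescribed Spectrum}\label{sec:asym-example}

\begin{proof}[Proof of Theorem~\ref{thm:universal} in the asymmetric setting]
Fix $x_0\in(a_{N+1},a_N)$, and take $P$ from Lemma~\ref{lem:spikes} with $c_n=b_n$ and $\theta=\eta=1$. Fix $\delta\in(0,\delta_0]$, where $\delta_0$ is as in Lemma~\ref{lem:mixture}, and let $K=2\ln2+2\delta$. We use Eq.~\eqref{eq:family} with
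$$\gamma=\alpha\delta~,\qquad\xi=(\alpha K)^{1/\alpha}~,$$
and let $\alpha\to0$ with everything else fixed. Note that $\xi$ tends to $0$ faster than any power of $\alpha$.

\smallskip\noindent\emph{Asymptotics.}
Since $\xi^{-\alpha}=1/(\alpha K)$, we have $1/W(\xi)=\alpha K(1+O(\alpha^2))$. So for every fixed $x\in(0,1]$,
\begin{equation}\label{eq:expansion}
\Fb(x)=\alpha K+\alpha^2K\big(\delta P(x)-\ln x\big)+O(\alpha^3)~.
\end{equation}
By Eq.~\eqref{eq:near}, $g\leq2\alpha$ on $(0,1]$. Lemma~\ref{lem:convolution} therefore gives
$$J(b)=\Fb(b)-\tfrac12\alpha^2K^2+O(\alpha^3)$$
for fixed $b\in(0,1)$. Using $K/2=\ln2+\delta$, we obtain for fixed $a,b\in(0,1)$ that
\begin{equation}\label{eq:Q}
\varphi(a,b)=\alpha^2K\,Q(a,b)+O(\alpha^3)~,\quad\text{where}\quad
Q(a,b)=\ln\frac{2b}a+\delta\big(1+P(a)-P(b)\big)~.
\end{equation}
Next, $\H(x)\leq\big(x^{1-\alpha}/(1-\alpha)+O(\alpha)\big)/W(\xi)=\alpha K(x+o(1))$. Combining this with $\D(a)\leq2\H(a/2)$ and $\M(b)\geq bJ(b)$ gives
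\begin{equation}\label{eq:psi-small}
\psi(a,b)\leq\alpha K\big(a-2b+o(1)\big)~.
\end{equation}

\smallskip\noindent\emph{The values $3\leq n\leq N$.}
If $n\notin T$, then $Q(a_n,b_n)>0$ by Lemma~\ref{lem:spikes}(a). So $\varphi(a_n,b_n)>0$ for small $\alpha$, while $\psi(a_n,b_n)>0$ always holds.

If $n\in T$, then $Q(a_n,b_n)<0$ by the same lemma. As $Q$ is continuous and independent of $\alpha$, we can fix an $n$-pair with $a$ slightly smaller than $a_n$ and $Q(a,b)<0$. This pair has $a<2b$. By Eqs.~\eqref{eq:Q} and~\eqref{eq:psi-small}, both $\varphi(a,b)$ and $\psi(a,b)$ are negative for small $\alpha$. In either case we have Eq.~\eqref{eq:goal}.

\smallskip\noindent\emph{Larger values of $n$.}
Let $\beta=\alpha(1+\delta)$. For small $\alpha$ we have $\beta<1/8$ and $\xi\leq x_0-a_{N+1}$. By Eq.~\eqref{eq:g-family} and Lemma~\ref{lem:spikes}(c),
$$\max_{[0,a_{N+1}]}g\leq\alpha(1+\delta/2)<\beta~.$$
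By Eq.~\eqref{eq:expansion},
$$\big(\tfrac12-4\beta\big)\Fb(1)-\beta\ln2=\alpha\big(\delta(1-\ln2)+o(1)\big)~,$$
which is positive for small $\alpha$. So Lemma~\ref{lem:asym-tail} excludes all $n>N$.

Only finitely many conditions were imposed on $\alpha$, so one value satisfies them all. For this value $\Sigma(f)=T$, and Observation~\ref{obs:open} completes the proof.
\end{proof}

\subsection{Example 2: Two Types of Clients}
The threshold law can fail without fine tuning. We end with an explicit population, consisting of an intolerant majority and a tolerant minority, in which adding players first destroys the equilibrium and later restores it.

\begin{proposition}\label{prp:two}
Let $\Fb(x)=0.9\,e^{-3000x}+0.1\,e^{-8x}$. In both settings, $G(n,f)$ has a pure Nash equilibrium for $n=3$ and $n=999$, and has none for $n=297$.
\end{proposition}
\begin{proof}
In the symmetric setting $J$ is given by Eq.~\eqref{eq:Jsym}. In the asymmetric setting, conditioning on the mixture components of the two ranges gives, with $\mu=3000$ and $\nu=8$,
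$$2J(x)=0.81(1+\mu x)e^{-\mu x}+0.01(1+\nu x)e^{-\nu x}+0.18\,\frac{\mu e^{-\nu x}-\nu e^{-\mu x}}{\mu-\nu}~.$$
We evaluate these formulas at three $n$-pairs, rounding to four decimal places.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$n$&$(a,b)$&$\Fb(a)$&$J(b)$, symmetric&$J(b)$, asymmetric\\\hline
3&$(1/4,\;1/4)$&0.0135&0.0184&0.0142\\
297&$(1/150,\;1/300)$&0.0948&0.0524&0.0931\\
999&$(1/1000,\;1/1000)$&0.1440&0.1502&0.1752
\end{tabular}
\end{center}
In the first and last rows, $\varphi<0$ and $a=b$. In the middle row, $\varphi>0$ and $a=2b$. The claim follows from Observation~\ref{obs:ratio} and Lemma~\ref{lem:test}.
\end{proof}

\end{document}
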